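\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,epigraph}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtcolorbox[auto counter]{takeaway}[1]{colback=black!4,colframe=blue!20,
  coltitle=black,fonttitle=\bfseries,title={Takeaway~\thetcbcounter: #1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hg}{\widehat{\gamma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adv}{adv}

\title{When Does Linear Attention Beat the Linear Forecaster,\\ and by How Much?}
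\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Self-Attention (LSA), given a time series as a Hankel matrix of $p$-lag windows, cannot beat the best $p$-lag linear predictor on AR($p$) data. It has been left open whether this remains true for MA, ARMA and other processes whose memory extends beyond the window. We answer this for stationary Gaussian processes. With context length $n$ and a spectral density bounded above and below, we prove that: (1) beyond the first and last $p$ values, LSA of \emph{any} depth, width and number of heads recovers only an $O(p/n)$ fraction of the remaining signal once $n\gtrsim p\log (2p)$; this is tight on an example where one Softmax head with $p=O(\log n)$ recovers nearly all of it; (2) for fixed $p$ and mildly decaying covariances, the best advantage over the $p$-lag predictor is $\kappa/n+o(1/n)$ with $\kappa$ explicit, and two single-head layers attain it; and (3) for $p\ge2$, $\kappa>0$ \emph{if and only if} the process is not AR($p$). Under long memory the rate changes. For fractional Gaussian noise with Hurst index $\mathsf H>3/4$, the optimal advantage has order $n^{4\mathsf H-4}$.

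\epigraph{``The past is never dead. It's not even past.''}{\textit{--- William Faulkner}}
\end{abstract}

\section{Introduction}

Linear models are hard to beat in time series forecasting (TSF), even for large Transformers \cite{ZCZX23}. Zhou, Wang, Goel and Zhang \cite{ZWGZ25} proposed an explanation. They arrange a context of length $n$ into a Hankel matrix of overlapping windows, process it by Linear Self-Attention (LSA), and compare the result with the optimal linear predictor on the last $p$ lags. On AR($p$) data, LSA cannot win at any depth, and one layer trails by a strictly positive gap with a $1/n$ expansion.

On AR($p$) data, however, the benchmark is the Bayes predictor, so nothing can beat it. The comparison becomes a contest only when the series carries signal that the last $p$ lags miss. For such processes, \cite[Appendix~H]{ZWGZ25} bound the distance between the two \emph{forecasts}, and point out that this does not determine the difference between their \emph{risks}. Their Takeaway~1 suggests that the negative conclusion nevertheless extends to ARMA data, because LSA has no access to signal outside the window.

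We determine how far that conclusion extends for Gaussian processes. As a strict statement, it stops at AR($p$): for $p\ge2$, two LSA layers beat the population-optimal $p$-lag predictor on every other stable and invertible ARMA process. As a quantitative statement, it holds much more widely. The advantage is small, and we find its size by a lower bound on the risk of every measurable function of what LSA sees, together with matching networks.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove a ceiling of order $p/n$ on the fraction of interior signal that LSA recovers, uniformly in depth, width, heads and horizon. It is tight, and it separates LSA from Softmax attention exponentially in the window length (Section~\ref{sec:ceiling}).
\item We compute the optimal advantage, with its constant, at every depth. We deduce that the impossibility result of \cite{ZWGZ25} \emph{characterizes} AR($p$) processes (Section~\ref{sec:exact}).
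\item We find the order of the optimal advantage under long memory, which has a transition at Hurst index $3/4$ (Section~\ref{sec:long}).
\end{itemize}

\subsection{Related Work}

\paragraph{Theory of Attention for TSF.}
The closest work is \cite{ZWGZ25}, whose model and benchmark we keep. Cole et al.\ \cite{CZLZ25} prove a depth separation for linear dynamical systems with unknown coefficients. In the risk bounds of both papers, the last token already contains the state of the process. That deep LSA is linear in the query, with coefficients determined by second moments of the context, is well known \cite{ACDS23,VvSG24}.

\paragraph{Same-Realization Prediction.}
Sample autocovariances are correlated with the recent past. This effect enters the classical risk expansions for least-squares predictors in misspecified autoregressions \cite{KY85,IW03,God07}. Those works analyze a given estimator, whereas we optimize over all functions of the same statistics. The threshold $3/4$ is classical for the fluctuations of sample autocovariances \cite{Hos96}. Our lower bounds use Gaussian integration by parts \cite{Nua06}. The idea of obtaining negative moments from the distance of a Hessian to low-rank matrices appears in \cite{HMP24}.

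\paragraph{Softmax versus Linear Attention.}
Softmax attention can retrieve by matching, as in induction heads \cite{Ols22} and $n$-gram copying \cite{JBKM24}. Our Softmax example applies this idea to the overlap of Hankel windows. The lower bound of \cite{JBKM24} counts bits of memory, while ours allows infinite precision. A separation on Gaussian mixtures is given in \cite{GBB26}.

\section{Preliminaries}

\paragraph{Notations.}
We write $x_{a:b}=(x_a,\dots,x_b)^\top$ and $e_i$ for standard basis vectors. The Euclidean, operator, Frobenius and $L^r$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $n>2p$ and $m:=n-p$.

\subsection{Time Series}

The process $(x_t)_{t\in\mathbb Z}$ is centered, stationary and Gaussian, with autocovariances $\gamma_h=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ih\omega}f(\omega)\,d\omega$ and $\gamma_0=1$.

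\begin{definition}[Regular Process]
The process is \emph{$\Lambda$-regular} if $1/\Lambda\le f\le\Lambda$.
\end{definition}

The covariance matrix of any finite set of values then has spectrum in $[1/\Lambda,\Lambda]$. Every stable and invertible ARMA process is regular. We denote the context and its two ends by
\[
X:=x_{1:n},\qquad u:=x_{1:p},\qquad q:=x_{n-p+1:n}.
\]

\begin{definition}[Linear Benchmark]
Let $w^\top q:=\E[x_{n+1}\mid q]$, with residual $\xi:=x_{n+1}-w^\top q$ and risk $\sigma_p^2:=\E\xi^2$. The \emph{missed signal} is $\delta:=\sigma_p^2-\Var(x_{n+1}\mid x_t,\,t\le n)$.
\end{definition}

Thus $\delta=0$ exactly when the process is AR($p$), lower orders included.

\subsection{Transformer Architecture}

\begin{definition}[Hankel Input and LSA \cite{ZWGZ25}]
Let $H_n\in\R^{(p+1)\times(m+1)}$ have columns $x_{t:t+p}$ for $t=1,\dots,m$, followed by the query $(q^\top,0)^\top$. With $M=\mathrm{diag}(I_m,0)$, an LSA layer is
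\[
H\mapsto H+\tfrac1m PHM(H^\top QH),\qquad P,Q\in\R^{(p+1)\times(p+1)}.
\]
A Softmax head is $H\mapsto PHM\,\mathsf{Softmax}(H^\top QH)$, normalized by columns. The forecast is the bottom-right entry of the output.
\end{definition}

A \emph{general LSA network} may also embed the columns linearly in any dimension, sum any number of heads in each layer, and apply any readout to the last column.

\subsection{In-Context Time Series Forecasting}

Define the Gram matrix, its first column, and the lagged sums by
\[
G:=\frac1m\sum_{t=1}^m x_{t:t+p}x_{t:t+p}^\top,\qquad
\hg=(\hg_0,\dots,\hg_p)^\top:=Ge_1,\qquad
S_k:=\sum_{t=1}^{n-k}x_tx_{t+k}.
\]
Put $\gamma:=(\gamma_0,\dots,\gamma_p)^\top=\E\hg$, $S:=(S_0,\dots,S_p)^\top$ and $\cF:=\sigma(S,u,q)$.

\begin{lemma}[What LSA sees]\label{lem:sees}
The forecast of a general LSA network is a function of $(G,q)$, and so is every forecast in its Chain-of-Thought (CoT) rollout. Moreover, $mG_{ij}-S_{|i-j|}$ is a quadratic form in $(u,q)$. Hence all these forecasts are $\cF$-measurable.
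\end{lemma}

\begin{proof}
If $H=TH_n$ with $T$ a function of $G$, a layer replaces $T$ by $(I+\sum_{\rm heads}PTGT^\top Q)T$. A CoT step appends the forecast to the series, so the new pair $(G,q)$ is a function of the old one. For $i\le j$ we have $mG_{ij}=\sum_{t=i}^{m+i-1}x_tx_{t+j-i}$. Each omitted term of $S_{j-i}$ has both factors in $u$ or both in $q$.
\end{proof}

\begin{definition}[Advantage]
For a forecast $F$, let $\adv(F):=\sigma_p^2-\E(x_{n+1}-F)^2$. Let $\cA_L(n)$ be its supremum over $L$-layer single-head LSA networks of width $p+1$. Let $\cA_*(n)$ be its supremum over all measurable functions of $(G,q)$.
\end{definition}

Then $\cA_1\le\cA_2\le\dots\le\cA_*$. As in \cite{ZWGZ25}, both competitors are tuned to the process. With $\Psi:=\E[\xi\mid\cF]$, every $\cF$-measurable forecast satisfies
\begin{equation}\label{eq:pyth}
\adv(F)=\|\Psi\|_2^2-\|F-w^\top q-\Psi\|_2^2 .
\end{equation}

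\section{Main Results}

The results come in three parts. Section~\ref{sec:ceiling} gives a bound that is uniform in $n$ and $p$. Section~\ref{sec:exact} fixes $p$ and finds the exact constant and its sign. Section~\ref{sec:long} treats unbounded spectra. Complete proofs are in Appendices~\ref{app:ceiling}--\ref{app:long}.

\subsection{A Ceiling at Every Depth}\label{sec:ceiling}

\begin{theorem}[The $p/n$ ceiling]\label{thm:ceiling}
There is $C=C(\Lambda)$ such that the following holds for every $\Lambda$-regular process and all $n\ge Cp\log(2p)$. For every target $y=x_{n+h}$ with $h\ge1$, and every measurable $F=F(G,q)$,
\[
\E(y-F)^2\ \ge\ \Var(y\mid u,q)-\frac{Cp}{n}\Big[\Var(y\mid u,q)-\Var(y\mid X)\Big].
\]
\end{theorem}

\noindent\textbf{What this says.}
Linear regression on the two ends of the context has risk $\Var(y\mid u,q)$. The bracket is the further signal in the interior. LSA obtains at most a fraction $Cp/n$ of it, whatever its size and precision.

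\begin{proof}[Proof Sketch]
Given the ends, write the interior in terms of a standard Gaussian vector $z$. The interior signal is a linear form $b^\top z$. Integration by parts shows that only the component of $b$ normal to the level sets of $S$ contributes to $\E[b^\top z\mid\cF]$. That component has mean square $O(p/n)|b|^2$, and so does its derivative. See Appendix~\ref{app:ceiling}.
\end{proof}

The next example puts all the signal one step outside the window.

\begin{theorem}[Sharpness, and separation from Softmax]\label{thm:sharp}
Let $x_t=\frac12x_{t-p-1}+\varepsilon_t$ with i.i.d.\ $\varepsilon_t\sim\mathcal N(0,\frac34)$, so that $\delta=\frac14$. With absolute constants:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $n\ge Cp\log(2p)$, then $\ p/(680\,n)\le\cA_1(n)\le\cA_*(n)\le Cp/n$.
\item One Softmax head, with all weights in $[0,1]$, has advantage at least $\frac14-Cne^{-cp}$.
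\end{enumerate}
\end{theorem}

\noindent\emph{See Appendix~\ref{app:sharp}.} Up to a scalar, the two constructions use the same weights.

\begin{takeaway}{LSA Barely Sees the Interior}
On this example, LSA needs windows of length $\Omega(n/\log n)$ to recover any fixed fraction of the signal. On the same Hankel input, Softmax attention is nearly Bayes-optimal with windows of length $O(\log n)$.
\end{takeaway}

\subsection{The Exact Advantage (Core Result)}\label{sec:exact}

Index $q$ and $w$ by $j\in\{1-p,\dots,0\}$, so that $q_j=x_{n+j}$, and let $k,l\in\{0,\dots,p\}$. Put $\Gamma:=\Cov(q)$ and
\[
\beta_t:=\Cov(\xi,x_{n+t})\quad(t\le0),\qquad
\psi(i):=\sum_{t\le0}\beta_t\gamma_{t-i},\qquad
D_{jk}:=\psi(j-k)+\psi(j+k).
\]
Note that $\beta_t=0$ for $t>-p$. Let $V$ be Bartlett's matrix,
\[
V_{kl}:=\sum_{h\in\mathbb Z}\gamma_h(\gamma_{h+k-l}+\gamma_{h+k+l})
=\frac1\pi\int_{-\pi}^{\pi}\cos(k\omega)\cos(l\omega)f(\omega)^2\,d\omega .
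\]
For a $\Lambda$-regular process, $\Lambda^{-2}I\preceq V\preceq2\Lambda^2I$. Finally, set
\[
K:=\Gamma^{-1}DV^{-1},\qquad
\kappa:=\tr(\Gamma KVK^\top),\qquad
\nu:=\frac{(w-K\gamma)^\top\Gamma(w-K\gamma)}{\gamma^\top V^{-1}\gamma}.
\]
None of these quantities depends on $n$.

\begin{theorem}[Optimal advantage at every depth]\label{thm:exact}
Fix $p\ge1$ and a $\Lambda$-regular process with $\gamma_h=o(h^{-1/2})$. As $n\to\infty$,
\[
n\cA_1(n)\to\kappa-\nu,\qquad n\cA_2(n)\to\kappa,\qquad n\cA_*(n)\to\kappa .
\]
A two-layer network with weights independent of $n$ attains the limit $\kappa$.
\end{theorem}

\begin{theorem}[The impossibility result characterizes AR($p$)]\label{thm:converse}
Under the same assumptions, if $p\ge2$ then
\[
\frac{p\,\delta^2}{16\Lambda^6}\ \le\ \kappa\ \le\ C(\Lambda)\,p\,\delta .
\]
Hence two-layer LSA has strictly smaller risk than the optimal $p$-lag linear predictor for all large $n$ if and only if the process is not AR($p$).
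\end{theorem}

\begin{proof}[Proof Sketch]
Refining the proof of Theorem~\ref{thm:ceiling} shows that the best $\cF$-measurable forecast is $q^\top(w+K(\hg-\gamma))$, up to $o(n^{-1/2})$. One layer is homogeneous in $G$ and pays $\nu/n$ to imitate this affine rule. Two layers reproduce it to first order. Positivity comes from the identity $\psi(1)-\sum_jw_j\psi(j)=\sum_t\beta_t^2$, whose left side is a linear function of $D$ when $p\ge2$. See Appendix~\ref{app:exact}.
\end{proof}

\begin{takeaway}{Sampling Error Carries Signal}
The fluctuation $\hg-\gamma$ retains a trace of the values behind the window. For $p\ge2$, that trace is useful unless the process is AR($p$). Two layers extract all of it to first order.
\end{takeaway}

\subsection{Long Memory: A Transition in the Rate}\label{sec:long}

\begin{theorem}[Optimal advantage under long memory]\label{thm:long}
Fix $p\ge2$. Suppose that $\gamma_h\sim c_\gamma h^{-\alpha}$ with $c_\gamma>0$ and $0<\alpha<1$, and that $f(\omega)\ge1/\Lambda$ and $\omega^2f(\omega)\le\Lambda$ for $0<|\omega|\le\pi$. Then, for large $n$,
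\[
\cA_2(n)\asymp\cA_*(n)\asymp\tau_n:=\frac1n\sum_{h=0}^n\gamma_h^2\asymp
\begin{cases}
1/n,&\alpha>1/2,\\
(\log n)/n,&\alpha=1/2,\\
n^{-2\alpha},&\alpha<1/2.
\end{cases}
\]
The constants depend on $p$ and the process.
\end{theorem}

This covers fractional Gaussian noise with Hurst index $\mathsf H\in(\frac12,1)$, for which $\alpha=2-2\mathsf H$.

\begin{proof}[Proof Sketch]
One integration by parts gives a bound of order $\sqrt{\tau_n}$ only. But $S$ is even in the series, so its law given $(u,q,x_{n+1})$ is an even function of these variables. The Poincar\'e inequality then lets us pass to second derivatives, which squares the bound. See Appendix~\ref{app:long}.
\end{proof}

\begin{takeaway}{The Rate $1/n$ Is Not Universal}
For $\mathsf H$ close to $1$, the advantage of LSA decays as an arbitrarily small power of $n$. Two layers remain optimal up to a constant.
\end{takeaway}

\section{Closed-Form Examples}

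The following computations show that the form of our statements cannot be relaxed. Autocovariances not listed, other than $\gamma_0=1$, are zero.

\paragraph{Both powers of $\delta$ occur.}
Let $\gamma_s=r\in(0,\frac25]$ for one lag $s>p$. This is a seasonal MA process with $w=0$, $\Gamma=I$ and $\delta\asymp r^2$. The nonzero values of $\psi$ are $\psi(1-s)=r$ and $\psi(1)=\psi(1-2s)=r^2$. If $s=p+1$, then $\|D\|_F^2\ge pr^2$, so $\kappa\asymp p\delta$. If $s>2p$, then $D_{jk}=r^2\mathbf 1\{j+k=1\}$ and $V$ is diagonal, so
\[
\kappa=\frac{pr^4}{1+2r^2}\asymp p\delta^2,\qquad \nu=0 .
\]
Here one layer already beats the benchmark and is optimal to first order.

\paragraph{The condition $p\ge2$ is needed for $\kappa>0$.}
Let $p=1$, $\gamma_2=-\frac1{13}$ and $\gamma_4=-\frac3{13}$. Then $\psi(0)=0$ and $\psi(1)=-\psi(-1)=\frac{10}{169}$. So $\kappa=0$, although the process is not AR($1$).

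\paragraph{The first window is needed in Theorem~\ref{thm:ceiling}.}
Let $\gamma_{n-1}=\gamma_n=\frac15$, a $5$-regular process with $w=0$. Two heads compute $m(G_{11}-G_{22})x_n=(x_1^2-x_{m+1}^2)x_n$. This feature has bounded variance and covariance $\frac2{25}$ with $x_{n+1}$, so it yields a constant advantage.

\section{Discussion}

\paragraph{The Choice of Benchmark.}
On Gaussian data nothing beats linear regression on the \emph{whole} context. Our positive results concern the $p$-lag benchmark of \cite{ZWGZ25}, and our ceilings show that a modestly larger linear model wins again. In Theorem~\ref{thm:long}, for instance, the context mean $\bar x$ has $|\Cov(\xi,\bar x)|\asymp\Var(\bar x)\asymp n^{-\alpha}$ by \eqref{eq:beta}. Adding it as one more regressor gains at least $cn^{-\alpha}$, far more than any LSA network.

\paragraph{Scope.}
Gaussianity is essential to our lower bounds. They do not cover biases, nonlinearities between layers or triangular masks, since these expose more than $(G,q)$. We make no claim about what training finds.

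\section{Conclusion}

Among regular Gaussian processes with $\gamma_h=o(h^{-1/2})$, and for $p\ge2$, LSA fails to beat the $p$-lag predictor at large $n$ precisely when that predictor is already Bayes-optimal. Otherwise it wins by $\kappa/n+o(1/n)$, and no depth beyond two improves the constant. The limitation lies in the Gram matrix, which discards nearly all information about individual values in the interior of the context.

\newpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\paragraph{Roadmap.}
Appendix~\ref{app:ceiling} proves the ceiling, and Appendix~\ref{app:sharp} its sharpness. Appendix~\ref{app:exact} proves Theorems~\ref{thm:exact} and~\ref{thm:converse}. Appendix~\ref{app:long} treats long memory. Cited tools are stated at the end of the appendix that first uses them. We freely use Isserlis' formula and hypercontractivity: for Gaussian polynomials of bounded degree, all $L^r$ norms with $r<\infty$ are comparable, uniformly in the dimension.

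\section{The Ceiling via Gaussian Integration by Parts}\label{app:ceiling}

\paragraph{Goal.}
We show that $\cF$ explains only an $O(p/n)$ fraction of any linear form in the interior. Constants here depend only on $\Lambda$.

\paragraph{Setup.}
Let $\mathcal I=\{p+1,\dots,n-p\}$. Write
\[
X=\mu+Rz,\qquad \mu:=\E[X\mid u,q],\qquad z\sim\mathcal N(0,I_{n-2p})\ \text{independent of }(u,q).
\]
The rows of $R$ outside $\mathcal I$ vanish, and the others form $\Cov(x_{\mathcal I}\mid u,q)^{1/2}$. The inverse of this conditional covariance is a principal submatrix of $\Cov(X)^{-1}$. Hence the singular values of $R$ lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$.

Let $\tilde x$ be $X$ extended by zero to $\mathbb Z$, and define $A_k$ by $(A_kX)_t=\tilde x_{t-k}+\tilde x_{t+k}$. Then $S_k=\frac12X^\top A_kX$ and $\|A_k\|\le2$. All derivatives are in $z$, with $(u,q)$ fixed. Let $J$ be the Jacobian of $S$. Its rows are
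\[
\nabla S_k=R^\top A_kX=B_kz+\ell_k,\qquad B_k:=R^\top A_kR,\quad \ell_k:=R^\top A_k\mu .
\]
We have $\|B_k\|\le2\Lambda$ and $\|\sum_ka_kA_k\|_F^2\le4n|a|^2$. So for all $a\in\R^{p+1}$ and $v\in\R^{n-2p}$,
\begin{align}
\textstyle\sum_i|(\partial_iJ)^\top a|^2&=\textstyle\big\|\sum_ka_kB_k\big\|_F^2\le4\Lambda^2n|a|^2,\label{eq:a}\\
\textstyle\sum_i|(\partial_iJ)v|^2&=\textstyle\sum_k|B_kv|^2\le8\Lambda^2p|v|^2,\label{eq:b}\\
\E|Jv|^2&=\textstyle\sum_k\Var\big((A_kRv)^\top X\big)\le8\Lambda^2p|v|^2.\label{eq:c}
\end{align}
Let $s:=\min_{|a|=1}|J^\top a|$. Since $\|J(z+v)-J(z)\|_F^2=\sum_k|B_kv|^2$, the function $s$ is $C\sqrt p$-Lipschitz in $z$.

\subsection*{Step 1: the Jacobian is well conditioned}

\begin{lemma}\label{lem:cond}
Let $s_0:=\sqrt n/(6\Lambda)$. If $n\ge Cp\log(2p)$, then $\P(s<2s_0)\le Ce^{-cn/p}$.
\end{lemma}

\begin{proof}
For a unit vector $(\eta_k)_{|k|\le p}$, put $y_t=\sum_k\eta_k\tilde x_{t+k}$. Consider the real trigonometric polynomials
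\[
T_0(\omega)=\sum_{|k|\le2p}(S_{|k|}-\E S_{|k|})e^{ik\omega},\quad
T_1(\omega)=\Big|\sum_{t=1}^{2p}x_te^{it\omega}\Big|^2,\quad
T_2(\omega)=\Big|\sum_{t=n-2p+1}^{n}x_te^{it\omega}\Big|^2 .
\]
The sum $\sum_{t\in\mathbb Z}y_t^2=\sum_{k,l}\eta_k\eta_lS_{|k-l|}$ has mean at least $|\mathcal I|/\Lambda\ge n/(2\Lambda)$. It deviates from its mean by at most $\sup|T_0|$. The terms with $t\le p$ involve only $x_{1:2p}$, so by Parseval they sum to at most $\sup T_1$. Likewise, those with $t>n-p$ sum to at most $\sup T_2$. Therefore, if all three suprema are at most $n/(8\Lambda)$, then $\sum_{t\in\mathcal I}y_t^2\ge n/(8\Lambda)$ for every $\eta$.

For a unit vector $a$, the vector $\sum_ka_kA_kX$ is obtained from the filter $\eta_0=2a_0$, $\eta_{\pm k}=a_k$, whose norm is at least $1$. On the same event, then, $s^2\ge n/(8\Lambda^2)\ge4s_0^2$.

Each $T_i$ has degree at most $2p$. By Bernstein's inequality for trigonometric polynomials, $\sup|T_i|$ is at most twice the maximum over $13p$ equally spaced points. At a fixed $\omega$, $T_0$ is a centered quadratic form in $X$ with matrix $\big(\cos((t-t')\omega)\mathbf 1\{|t-t'|\le2p\}\big)_{t,t'}$. This matrix has operator norm at most $5p$ and squared Frobenius norm at most $5np$. Lemma~\ref{lem:hw} gives $\P(|T_0(\omega)|>n/(16\Lambda))\le2e^{-cn/p}$. Gaussian tails give a bound of the same form for $T_1$ and $T_2$, because the sums defining them have variance at most $2p\Lambda$. A union bound yields $Cpe^{-cn/p}$, and the assumption on $n$ absorbs the factor $p$.
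\end{proof}

\subsection*{Step 2: only the normal component matters}

Let $\chi:=\min\{1,(s/s_0-1)_+\}$. Where $s>0$, let $\Pi:=J^\top(JJ^\top)^{-1}J$. For $b\in\R^{n-2p}$ define the bounded Lipschitz vector field
\[
U:=(1-\chi)b+\chi\Pi b .
\]
We write $\nabla^*U:=z^\top U-\operatorname{div}U$ for the Gaussian divergence.

\begin{proposition}\label{prop:key}
If $n\ge Cp\log(2p)$, then
\[
\E[b^\top z\mid\cF]=\E[\nabla^*U\mid\cF]\qquad\text{and}\qquad
\big\|\E[b^\top z\mid\cF]\big\|_2^2\le \frac{Cp}{n}|b|^2 .
\]
\end{proposition}

\begin{proof}
We have $J(b-U)=0$. For smooth compactly supported $\varphi=\varphi(S,u,q)$, Lemma~\ref{lem:div}, applied given $(u,q)$, yields
\[
\E[\varphi\,(b^\top z-\nabla^*U)]=\E[(\nabla_S\varphi)^\top J(b-U)]=0 .
\]
This proves the identity. By the same lemma, it remains to bound $\E|U|^2+\E\|\nabla U\|_F^2$.

Since $|\Pi b|\le|Jb|/s$, Lemma~\ref{lem:cond} and \eqref{eq:c} give
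\[
\E|U|^2\le2|b|^2\,\P(\chi<1)+2s_0^{-2}\,\E|Jb|^2\le C(p/n)|b|^2 .
\]
Next, $\nabla U=(\Pi b-b)\nabla\chi^\top+\chi\nabla(\Pi b)$ and $|\nabla\chi|\le C\sqrt{p/n}$. Differentiating the projection gives
\[
\partial_i\Pi=(I-\Pi)(\partial_iJ)^\top(JJ^\top)^{-1}J+J^\top(JJ^\top)^{-1}(\partial_iJ)(I-\Pi).
\]
Apply \eqref{eq:a} with $a=(JJ^\top)^{-1}Jb$ and \eqref{eq:b} with $v=(I-\Pi)b$. On $\{\chi>0\}$ this gives
\[
\|\nabla(\Pi b)\|_F\le C\sqrt n\,|Jb|/s_0^2+C\sqrt p\,|b|/s_0 .
\]
By \eqref{eq:c} again, $\E\|\nabla U\|_F^2\le C(p/n)|b|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Write $\E[y\mid X]=\E[y\mid u,q]+b^\top z$, so that $|b|^2=\Var(y\mid u,q)-\Var(y\mid X)$. The smallest risk of an $\cF$-measurable forecast is $\Var(y\mid u,q)-\|\E[b^\top z\mid\cF]\|_2^2$. Apply Lemma~\ref{lem:sees} and Proposition~\ref{prop:key}.
\end{proof}

\subsection*{Auxiliary lemmas used in Appendix~\ref{app:ceiling}}

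\begin{lemma}[Hanson--Wright \cite{RV13}]\label{lem:hw}
For standard Gaussian $z$ and a square matrix $W$,
$\P(|z^\top Wz-\tr W|>t)\le2\exp(-c\min\{t^2/\|W\|_F^2,\ t/\|W\|\})$, with $c$ absolute.
\end{lemma}

\begin{lemma}[Gaussian divergence {\cite[Proposition 1.3.1]{Nua06}}]\label{lem:div}
Let the vector field $U$ and the function $\phi$ be locally Lipschitz and polynomially bounded together with their derivatives. For standard Gaussian $z$, we have $\E[\phi\,\nabla^*U]=\E[\nabla\phi^\top U]$ and $\E(\nabla^*U)^2\le\E|U|^2+\E\|\nabla U\|_F^2$.
\end{lemma}

\section{Sharpness and the Softmax Head}\label{app:sharp}

\paragraph{Setup.}
The process of Theorem~\ref{thm:sharp} has $\gamma_h=2^{-|h|/(p+1)}$ when $p+1$ divides $h$, and $\gamma_h=0$ otherwise. It is $3$-regular, $w=0$, and the Bayes forecast is $\frac12x_m$. Take $Q=\sum_{k=1}^pe_{k+1}e_k^\top$ and $P=\lambda e_{p+1}e_1^\top$. Column $t$ then has value $\lambda x_t$, and its score against the query is
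\[
\varsigma_t:=\sum_{k=1}^p\tilde x_{t+k}\,x_{m+k},\qquad t=1,\dots,m+1 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
The LSA forecast is $\lambda\Phi/m$, where $\Phi=\sum_{t=1}^m\sum_{k=1}^px_tx_{t+k}x_{m+k}$. All terms in the Isserlis expansion of $\E[x_{n+1}\Phi]$ are nonnegative. Those with $t=m$ give $\E[x_{n+1}\Phi]\ge p/2$.

The coefficient tensor of $\Phi$ has $mp$ unit entries. So the third-chaos part of $\Phi$ has squared norm at most $3!\cdot3^3mp\le162np$. Since $\gamma_k=0$ for $1\le k\le p$, the first-chaos part is $\sum_{t,k}(\gamma_{m+k-t}x_{t+k}+\gamma_{m-t}x_t)$. Its norm is at most $2p\sum_{h\ge0}\gamma_h=4p$. Thus $\E\Phi^2\le170np$, and the best $\lambda$ gives advantage $(\E[x_{n+1}\Phi])^2/\E\Phi^2\ge p/(680n)$.

For the upper bound, note that the residue classes modulo $p+1$ are independent. The class of $n+1$ has no index in $q$ and at most one in $u$. Hence $1-\Var(x_{n+1}\mid u,q)\le4^{-(m+1)/(p+1)}\le Cp/n$. Now apply Theorem~\ref{thm:ceiling}.
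\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Take $\lambda=\frac12$. The forecast is $F=\frac12\sum_{t\le m}\pi_tx_t$, where $\pi$ is the Softmax of $(\varsigma_t)_{t\le m+1}$. We have $\E\varsigma_m=p$, $\E\varsigma_{m+1}=0$, and $\E\varsigma_t=p\gamma_{m-t}\le p/2$ for $t<m$. For $t\ne m$, the quadratic form $\varsigma_m-\varsigma_t$ has a matrix of operator norm at most $2$ and squared Frobenius norm at most $4p$. Lemma~\ref{lem:hw} gives $\P(\varsigma_m-\varsigma_t<p/4)\le2e^{-cp}$. Therefore
\[
\E(1-\pi_m)^4\le\E(1-\pi_m)\le\sum_{t\ne m}\E\min\{1,e^{\varsigma_t-\varsigma_m}\}\le3ne^{-cp}.
\]
Also $|F-\frac12x_m|\le(1-\pi_m)\max_{t\le m}|x_t|$ and $\E\max_{t\le m} x_t^4\le3n$. By Cauchy--Schwarz, $\adv(F)=\frac14-\E(F-\frac12x_m)^2\ge\frac14-3ne^{-cp/2}$.
\end{proof}

\section{The Exact Constant and Its Sign}\label{app:exact}

\paragraph{Goal.}
We identify $\Psi$ to first order, realize it with two layers, and bound $\kappa$ from below. We keep the notation of Appendix~\ref{app:ceiling}, with $p$ and the process fixed. For random quantities, $O(\cdot)$ and $o(\cdot)$ refer to every $L^r$ with $r<\infty$, unless stated otherwise.

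\paragraph{Setup.}
Let $Z:=(S-\E S)/\sqrt n$. Since $(\gamma_h)\in\ell^2$, Isserlis' formula and dominated convergence give $\Cov(Z)\to V$. The covariance of $\mu$ has rank at most $2p$ and norm at most $\Lambda$, so $|\mu|$ and $|\ell_k|$ are $O(1)$. From $S_k=\frac12z^\top B_kz+\ell_k^\top z+\frac12\mu^\top A_k\mu$ and Lemma~\ref{lem:sees},
\begin{equation}\label{eq:Z}
Z_k=\frac{z^\top B_kz-\tr B_k}{2\sqrt n}+O(n^{-1/2}),\qquad
\sqrt n(\hg-\gamma)=Z+O(n^{-1/2}).
\end{equation}
The leading term is centered and independent of $(u,q)$. Comparing covariances gives $\tr(B_kB_l)/(2n)\to V_{kl}$. Since $(JJ^\top)_{kl}=\tr(B_kB_l)+O(\sqrt n)$,
\begin{equation}\label{eq:JJ}
JJ^\top/n=2V+o(1).
\end{equation}

\subsection*{Step 1: the best forecast}

\begin{proposition}\label{prop:bayes}
$\|\Psi-q^\top K(\hg-\gamma)\|_2=o(n^{-1/2})$, and $n\|\Psi\|_2^2\to\kappa$.
\end{proposition}

\begin{proof}
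Write $\E[\xi\mid X]=\xi_0+b^\top z$ with $\xi_0:=\E[\xi\mid u,q]$. Then $|b|^2\le\delta\le1$. As $\Cov(\xi,q)=0$ and $\Cov(\xi,u)=o(n^{-1/2})$, we have $\xi_0=o(n^{-1/2})$. By Proposition~\ref{prop:key}, $\Psi=\xi_0+\E[\nabla^*U\mid\cF]$.

\emph{Freezing the inverse.} Let $U_0:=J^\top(2nV)^{-1}Jb$. Then
\[
U-U_0=(1-\chi)b+n^{-1}J^\top\Theta Jb,\qquad \Theta:=\chi\,(JJ^\top/n)^{-1}-(2V)^{-1}.
\]
The first term and its derivative are bounded and vanish almost everywhere on $\{\chi=1\}$. They are exponentially small by Lemma~\ref{lem:cond}.

The matrix $\Theta$ is bounded and tends to $0$ in probability by \eqref{eq:JJ}, so $\Theta=o(1)$. Also $\|J\|=O(\sqrt n)$ and $|Jb|=O(1)$. Since $\nabla(JJ^\top)_{kl}=B_k\nabla S_l+B_l\nabla S_k$ and $|\nabla\chi|\le Cn^{-1/2}$, the entries of $\Theta$ have gradients of norm $O(n^{-1/2})$. Thus the second term is $o(n^{-1/2})$. By \eqref{eq:a} and \eqref{eq:b}, its derivative has Frobenius norm at most
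\[
\frac Cn\Big(\sqrt n\,\|\Theta\|\,|Jb|+\|J\|\max_{k,l}|\nabla\Theta_{kl}|\,|Jb|+\|J\|\,\|\Theta\|\Big)=o(n^{-1/2}).
\]
Lemma~\ref{lem:div} gives $\|\nabla^*U-\nabla^*U_0\|_2=o(n^{-1/2})$.

\emph{Computing the divergence.} With $a=(2nV)^{-1}Jb$,
\[
\nabla^*U_0=\sum_ka_k\nabla^*(\nabla S_k)-\sum_k\nabla a_k^\top\nabla S_k .
\]
By \eqref{eq:Z}, $\nabla^*(\nabla S_k)=z^\top B_kz+\ell_k^\top z-\tr B_k=2\sqrt nZ_k+O(1)$. The second sum is a fixed linear combination of the variables $(JB_lb)_k/n$, which are $O(1/n)$ by \eqref{eq:c}. So, in $L^2$,
\begin{equation}\label{eq:Psi}
\sqrt n\,\Psi=Z^\top V^{-1}\,\E[Jb\mid\cF]+o(1).
\end{equation}

\emph{Conditioning $Jb$.} We have $(Jb)_k=\ell_k^\top b+(B_kb)^\top z$. The conditional expectation of the last term is $O(n^{-1/2})$ in $L^2$ by Proposition~\ref{prop:key}, and it is bounded in $L^8$. Hence it is $o(1)$ in $L^4$.

The first term is $\ell_k^\top b=\E[(Rb)^\top A_kX\mid u,q]$. Here $Rb=\Cov(X,\xi-\xi_0)$, and $|\Cov(X,\xi_0)|\le\sqrt\Lambda\|\xi_0\|_2\to0$. Since $\beta\in\ell^2$ vanishes for $t>-p$,
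\[
(Rb)^\top A_kX=\sum_{t\le0}\beta_t(x_{n+t-k}+x_{n+t+k})+o(1).
\]
The sum on the right has covariance $\psi(j-k)+\psi(j+k)$ with $x_{n+j}$. This equals $D_{jk}$ for $1-p\le j\le0$. It tends to $0$ as $j\to-\infty$, because $\psi$ is a convolution of two $\ell^2$ sequences. As $\Cov(u,q)\to0$, Gaussian regression gives $(\ell_k^\top b)_k=D^\top\Gamma^{-1}q+o(1)$.

Substituting in \eqref{eq:Psi} yields $\sqrt n\,\Psi=q^\top KZ+o(1)$ in $L^2$. Both claims now follow from \eqref{eq:Z}.
\end{proof}

\subsection*{Step 2: two layers realize any affine rule to first order}

\begin{lemma}\label{lem:two}
Let $w\in\R^p$ and $K\in\R^{p\times(p+1)}$ be arbitrary. There is a two-layer single-head network of width $p+1$, depending only on $(w,K,\gamma)$, whose forecast satisfies, on every input,
\[
\big|F-q^\top\big(w+K(\hg-\gamma)\big)\big|\le C|q|\,|\hg-\gamma|^2 .
\]
\end{lemma}

\begin{proof}
For $g=(g_0,\dots,g_p)$ write $g'=(g_0,\dots,g_{p-1})$. In both layers use $P=e_{p+1}e_1^\top$ and $Q=[A^\top\ \ 0]$, where $A\in\R^{p\times(p+1)}$ depends on the layer. The state then has the form $\big[\begin{smallmatrix}I&0\\ v^\top&1\end{smallmatrix}\big]H_n$, with forecast $v^\top q$. Initially $v=0$, and a layer acts by
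\[
v\mapsto v+A\begin{pmatrix}\hg'\\ \hg_p+v^\top\hg'\end{pmatrix}.
\]
Let the first layer produce $\lambda\hg_0e_1+\hg_p\eta$, with $\lambda\in\R$ and $\eta\in\R^p$. Let the second have $A=[B\ \ \zeta]$. The final coefficient vector is $v(\hg)$, where
\[
v(g)=\lambda g_0e_1+g_p\eta+Bg'+\big(g_p+\varrho(g)\big)\zeta,\qquad \varrho(g):=\lambda g_0^2+g_p\,\eta^\top g' .
\]
Put $a=w-K\gamma$, $\varrho_*=1+2|a||\gamma|$ and $\zeta=-a/\varrho_*$. Then $I+\zeta\gamma'^\top$ is invertible. The last column of the Jacobian of $v$ at $\gamma$ is $(I+\zeta\gamma'^\top)\eta+\zeta$. Choose $\eta$ so that it equals the last column of $K$. Next choose $\lambda$ so that $\varrho(\gamma)=\varrho_*$. Finally choose $B$ so that the other $p$ columns also agree with $K$.

As $\varrho$ is a quadratic form, Euler's identity gives $v(\gamma)-K\gamma=-\varrho(\gamma)\zeta=a$. Thus $v(\gamma)=w$, and $v(g)=w+K(g-\gamma)+\varrho(g-\gamma)\zeta$.
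\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:pyth} and Proposition~\ref{prop:bayes}, $\cA_*(n)\le\kappa/n+o(1/n)$. The remainder in Lemma~\ref{lem:two} is $O(1/n)$, so that network has $\|F-w^\top q-\Psi\|_2=o(n^{-1/2})$. This proves the limits for $\cA_2$ and $\cA_*$.

A one-layer forecast is bilinear in $G$ and $q$. By Lemma~\ref{lem:sees} it equals $q^\top A\hg+\mathsf c(u,q)$ for some matrix $A$ and cubic form $\mathsf c$. Every $A$ is attainable with $\mathsf c=0$, as in the proof above. We have
\[
F-q^\top\big(w+K(\hg-\gamma)\big)=\big[q^\top(A\gamma-w)+\mathsf c(u,q)\big]+q^\top(A-K)(\hg-\gamma).
\]
Consider two finite families: the monomials of degree $1$ and $3$ in $(u,q)$, and the variables $\sqrt n\,q_j(\hg_k-\gamma_k)$. By \eqref{eq:Z}, their second-moment matrix tends to a positive definite block-diagonal matrix with second block $\Gamma\otimes V$. So, uniformly in $A$ and $\mathsf c$, $n$ times the squared $L^2$ norm of the last display is at least
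\[
(1-o(1))\Big[cn|A\gamma-w|^2+\tr\big(\Gamma(A-K)V(A-K)^\top\big)\Big],
\]
with asymptotic equality when $A\gamma=w$ and $\mathsf c=0$. Its infimum therefore converges to the minimum of the trace subject to $A\gamma=w$. Each row $r^\top$ of $\Gamma^{1/2}(A-K)$ satisfies $r^\top Vr\ge(r^\top\gamma)^2/(\gamma^\top V^{-1}\gamma)$, with equality when $r\propto V^{-1}\gamma$. So this minimum is $\nu$. Proposition~\ref{prop:bayes} and \eqref{eq:pyth} give $n\cA_1(n)\to\kappa-\nu$.
\end{proof}

\subsection*{Step 3: positivity}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We have $\|\Psi\|_2^2=\|\xi_0\|_2^2+\|\E[b^\top z\mid\cF]\|_2^2$ with $|b|^2\le\delta$. The upper bound follows from Proposition~\ref{prop:key}.

For the lower bound, $\beta_t=\gamma_{t-1}-\sum_jw_j\gamma_{t-j}$ gives
\begin{equation}\label{eq:pos}
\psi(1)-\sum_{j=1-p}^0w_j\psi(j)=\sum_{t\le0}\beta_t^2=|\beta|^2 .
\end{equation}
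The missed signal $\delta$ is the supremum of $\Cov(\xi,Y)^2/\Var(Y)$ over linear forms $Y$ in the past, so $\delta\le\Lambda|\beta|^2$. Also $1+|w|^2\le\Lambda\sigma_p^2\le\Lambda$. By Cauchy--Schwarz,
\[
\mathcal E:=\sum_{i=1-p}^1\psi(i)^2\ge\delta^2/\Lambda^3 .
\]
We claim that
\begin{equation}\label{eq:D}
\|D\|_F^2\ge p\,\mathcal E/8 .
\end{equation}
First, $D_{j0}=2\psi(j)$. Since $p\ge2$, the row $j=-1$ exists, and $\psi(1)=D_{01}-\frac12D_{-1,0}$. Hence $\mathcal E\le2\|D\|_F^2$, which proves \eqref{eq:D} for $p\le4$.

For $p\ge5$, each pair $i<i'$ of equal parity in $\{1-p,\dots,1\}$ gives a distinct entry $D_{jk}=\psi(i)+\psi(i')$, with $j=(i+i')/2$ and $k=(i'-i)/2$. In a parity class of size $N$,
\[
\sum_{i<i'}(\psi(i)+\psi(i'))^2=(N-2)\sum_i\psi(i)^2+\Big(\sum_i\psi(i)\Big)^2 .
\]
Since $N-2\ge\lfloor(p+1)/2\rfloor-2\ge p/8$, the claim follows.

Finally, $\kappa=\tr(\Gamma^{-1}DV^{-1}D^\top)\ge\|D\|_F^2/(2\Lambda^3)\ge p\delta^2/(16\Lambda^6)$. If $\delta>0$, Theorem~\ref{thm:exact} gives a network with positive advantage for all large $n$. If $\delta=0$, then $w^\top q$ is the Bayes forecast.
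\end{proof}

\section{Long Memory via Parity}\label{app:long}

\paragraph{Goal.}
We prove Theorem~\ref{thm:long}. Constants may depend on $p$ and the process, and $n$ is large. The symbols $Z$, $z$, $J$ and $s$ are redefined below.

\paragraph{Setup.}
Let $L_n:=n\tau_n$ and $\Sigma:=\Cov(X)$, so that $\|\Sigma\|_F^2\asymp nL_n$. For $1\le k\le p$, let $E_k$ map $X$ to $(x_{t+k}-x_t)_{t\le n-k}$. Put
\[
W_0:=\frac{I}{\sqrt{nL_n}},\qquad W_k:=\frac{E_k^\top E_k}{\sqrt n},\qquad Z_k:=X^\top W_kX-\E[X^\top W_kX].
\]
Since $|E_kX|^2-2S_0+2S_k$ is a function of $(u,q)$, we have $\cF=\sigma(Z,u,q)$.

Let $\xi_0:=\E[\xi\mid u,q]$ and $\theta_0:=(\xi-\xi_0)/\|\xi-\xi_0\|_2$. Let $\theta'$ be an orthonormal basis of the span of $(u,q)$, and put $\theta=(\theta_0,\theta')\in\R^{2p+1}$. Complete $\theta$ to an orthonormal basis $\zeta=(\theta,z)$ of the span of $x_1,\dots,x_{n+1}$. Then $X=A\zeta$ with $AA^\top=\Sigma$, and
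\[
Z_k=\zeta^\top N_k\zeta-\tr N_k,\qquad N_k:=A^\top W_kA .
\]
For coordinates $i,j$ belonging to $\theta$, we claim
\begin{equation}\label{eq:N}
\|N_k\|_F\le C,\qquad |N_ke_i|\le C\tau_n^{1/4},\qquad |(N_k)_{ij}|\le C\tau_n^{1/2}.
\end{equation}
For $k\ge1$, the lag-$k$ increments have spectral density at most $k^2\Lambda$. So $\|N_k\|\le Cn^{-1/2}$, which gives all three bounds. For $k=0$, note that each $\theta_i$ is a linear combination of $u,q,x_{n+1}$ with bounded coefficients. Thus $Ae_i=\Cov(X,\theta_i)$ has squared norm at most $CL_n$. This gives the third bound, and also $|N_0e_i|^2\le C\|\Sigma\|_F/n\le C\sqrt{\tau_n}$. The first bound is $\|\Sigma\|_F^2\le CnL_n$.

Let $J$ be the Jacobian of $Z$ in $z$, let $s:=\min_{|a|=1}|J^\top a|$, and put $\langle\theta\rangle:=1+|\theta|$.

\subsection*{Step 1: negative moments}

\begin{lemma}\label{lem:neg}
For each $r<\infty$ there are $C$ and $n_0$ such that $\E_z s^{-r}\le C\langle\theta\rangle^C$ for all $n\ge n_0$ and all $\theta$.
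\end{lemma}

\begin{proof}
Let $\rho_d(\cdot)$ be the Frobenius distance to the matrices of rank at most $d$. For a unit vector $a=(a_0,a')$, write $N_a=\sum_ka_kN_k$ and $W_a=\sum_ka_kW_k$. We first show that for each $d$ and all large $n$,
\begin{equation}\label{eq:rank}
\inf_{|a|=1}\rho_d(N_a)\ge c_d>0 .
\end{equation}

Split $\{1,\dots,n\}$ into $b$ intervals of length $l=\lceil n/b\rceil$ or $l-1$. Let $\Sigma'$ be the corresponding block-diagonal part of $\Sigma$. For large $n$, we have $\|\Sigma'\|_F^2\ge cnL_l$ and $\|\Sigma'\|^2\le ClL_l$, with $c,C$ independent of $b$. A best rank-$d$ approximation $\Sigma_d$ of $\Sigma$ has nuclear norm at most $\sqrt d\|\Sigma\|_F$. So
\[
\rho_d(\Sigma)\|\Sigma'\|_F\ge\langle\Sigma-\Sigma_d,\Sigma'\rangle
\ge\|\Sigma'\|_F^2-\sqrt d\,\|\Sigma\|_F\|\Sigma'\|
\ge\Big(1-C\sqrt{d\,\tau_n/\tau_l}\Big)\|\Sigma'\|_F^2 .
\]
As $n\to\infty$, $\tau_n/\tau_l\to b^{-\min(1,2\alpha)}$. Fixing $b$ large gives $\rho_d(\Sigma)\ge\frac12\|\Sigma'\|_F\ge c'_d\sqrt{nL_n}$. Hence $\rho_d(N_0)\ge c'_d$, and \eqref{eq:N} yields
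\[
\rho_d(N_a)\ge c'_d|a_0|-C|a'| .
\]
On the other hand, $A$ has a right inverse of norm at most $\sqrt\Lambda$. The $k$-th off-diagonal of $W_a$ is constant and equal to $-a_k/\sqrt n$, and $\|W_a\|\le Cn^{-1/2}$. Therefore
\[
\rho_d(N_a)\ge\Lambda^{-1}\rho_d(W_a)\ge\Lambda^{-1}\big(\|W_a\|_F-\sqrt d\,\|W_a\|\big)\ge c|a'|-C\sqrt{d/n}.
\]
Use the first bound when $|a'|$ is below a small constant, and the second otherwise. This proves \eqref{eq:rank}.

For fixed $\theta$ and $a$ we have $J^\top a=Bz+\ell$, where $B$ is $2N_a$ with $2p+1$ rows and columns deleted. So $\rho_d(B)\ge2\rho_{d+4p+2}(N_a)\ge c$. Let $\lambda_i$ be the eigenvalues of $B$. Any $d$ of them can be removed with $\sum_i\lambda_i^2$ remaining at least $c^2$. Summing over distinct indices one at a time, the $d$-th elementary symmetric polynomial of $(\lambda_i^2)$ is at least $c^{2d}/d!$. Thus
\[
\E_ze^{-t|Bz+\ell|^2}\le\prod_i(1+2t\lambda_i^2)^{-1/2}\le Ct^{-d/2}.
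\]
Taking $t=\epsilon^{-2}$ gives $\P_z(|J^\top a|\le2\epsilon)\le C\epsilon^d$.

Let $\epsilon\le1$ and fix an $\epsilon^2$-net of the unit sphere of size at most $(3/\epsilon^2)^{p+1}$. If $s\le\epsilon$ and $\|J\|\le1/\epsilon$, some point $a$ of the net has $|J^\top a|\le2\epsilon$. Also $\E_z\|J\|^d\le C\langle\theta\rangle^d$ by \eqref{eq:N}. So $\P_z(s\le\epsilon)\le C\epsilon^{d-2p-2}+C\langle\theta\rangle^d\epsilon^d$. Take $d>r+2p+2$.
\end{proof}

\subsection*{Step 2: the ceiling}

\begin{proposition}\label{prop:longceil}
$\|\Psi\|_2^2\le C\tau_n$.
\end{proposition}

\begin{proof}
We have $\|\xi_0\|_2^2\le\Lambda|\Cov(\xi,u)|^2\le Cn^{-2\alpha}\le C\tau_n$. So it suffices to bound $\E[\theta_0\mid\cF]$.

For $0<\epsilon\le1$, let $Z^\epsilon=Z+\epsilon z'$, where $z'$ is an independent standard Gaussian vector. Let $\pi_\theta(y)$ be the density of $Z^\epsilon$ given $\theta$. It is positive and smooth in $(\theta,y)$. Since $Z$ is even in $(\theta,z)$, we have $\pi_{-\theta}=\pi_\theta$.

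Fix $\theta$, and let $\partial_i$ denote differentiation in $\theta_i$. For a test function $\varphi$,
\begin{align*}
\partial_i\,\E\varphi(Z^\epsilon)&=\E\big[\nabla\varphi(Z^\epsilon)^\top\partial_iZ\big],\\
\partial_i\partial_0\,\E\varphi(Z^\epsilon)&=\E\big[\partial_iZ^\top\nabla^2\varphi(Z^\epsilon)\,\partial_0Z+\nabla\varphi(Z^\epsilon)^\top\partial_i\partial_0Z\big].
\end{align*}
Apply Lemma~\ref{lem:ibp} in the variables $(z,z')$. The Malliavin matrix is $JJ^\top+\epsilon^2I$, with determinant at least $s^{2p+2}$. By \eqref{eq:N}, the gradient of $Z^\epsilon$ has Sobolev norms at most $C\langle\theta\rangle$. The affine function $\partial_iZ$ has Sobolev norms at most $C\langle\theta\rangle\tau_n^{1/4}$, and $\partial_i\partial_0Z$ is a constant of size at most $C\tau_n^{1/2}$. With Lemma~\ref{lem:neg}, the right sides become $\E[\varphi(Z^\epsilon)\Xi_i]$ and $\E[\varphi(Z^\epsilon)\Xi_{i0}]$, where, uniformly in $\epsilon$,
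\[
\|\Xi_i\|_4\le C\langle\theta\rangle^C\tau_n^{1/4},\qquad \|\Xi_{i0}\|_2\le C\langle\theta\rangle^C\tau_n^{1/2}.
\]
So $\partial_i\pi/\pi$ and $\partial_i\partial_0\pi/\pi$ are the conditional expectations of $\Xi_i$ and $\Xi_{i0}$ given $Z^\epsilon=y$. Since
\[
\partial_i\partial_0\sqrt\pi=\sqrt\pi\,\Big(\frac{\partial_i\partial_0\pi}{2\pi}-\frac{\partial_i\pi\,\partial_0\pi}{4\pi^2}\Big),
\]
Jensen's inequality and Cauchy--Schwarz give $\int|\nabla_\theta\partial_0\sqrt{\pi_\theta}|^2dy\le C\langle\theta\rangle^C\tau_n$.

Now let $\theta$ be random again. For each $y$, the function $\theta\mapsto\partial_0\sqrt{\pi_\theta(y)}$ is odd, and so has mean zero. The Gaussian Poincar\'e inequality $\Var g\le\E|\nabla g|^2$ yields
\[
\E_\theta\!\int\frac{(\partial_0\pi_\theta)^2}{\pi_\theta}\,dy=4\int\E_\theta(\partial_0\sqrt{\pi_\theta})^2\,dy\le4\,\E_\theta\!\int|\nabla_\theta\partial_0\sqrt{\pi_\theta}|^2dy\le C\tau_n .
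\]
For smooth compactly supported $\varphi$, integration by parts in $\theta_0$ and Cauchy--Schwarz give
\[
\E[\theta_0\,\varphi(Z^\epsilon,\theta')]=\E_\theta\!\int\varphi(y,\theta')\,\partial_0\pi_\theta(y)\,dy\le C\sqrt{\tau_n}\,\|\varphi(Z^\epsilon,\theta')\|_2 .
\]
Let $\epsilon\to0$. The variables $\varphi(Z,\theta')$ are dense in $L^2(\cF)$, so $\|\E[\theta_0\mid\cF]\|_2^2\le C\tau_n$.
\end{proof}

\subsection*{Step 3: a matching network}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Proposition~\ref{prop:longceil} and \eqref{eq:pyth} give $\cA_*(n)\le C\tau_n$.

For the lower bound, we first note that $\sum_jw_j\ne1$. Otherwise $\xi=Y_{n+1}-Y_n$, where $Y_n$ is a linear form in $q$ and $Y_{n+1}$ is its shift. Orthogonality of $\xi$ and $q$ would then give $\E\xi^2=\E Y_{n+1}^2-\E Y_n^2=0$, contradicting $f\ge1/\Lambda$. Hence, with a nonzero constant,
\begin{equation}\label{eq:beta}
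\beta_t\sim c_\gamma\Big(1-\sum_jw_j\Big)|t|^{-\alpha}\qquad(t\to-\infty).
\end{equation}

Let $\Phi=q_j(\hg_k-\gamma_k)$. Since $\Var(\hg_k)\le C\|\Sigma\|_F^2/m^2\le C\tau_n$, we have $\|\Phi\|_2^2\le C\tau_n$. By Isserlis' formula and $\Cov(\xi,q)=0$,
\[
m\,\E[\xi\Phi]=\sum_{t=1-n}^{-p}\big(\beta_t\gamma_{t+k-j}+\beta_{t+k}\gamma_{t-j}\big).
\]
If $\alpha\le\frac12$, take $j=k=0$. By \eqref{eq:beta}, the sum has magnitude of order $L_n$. If $\alpha>\frac12$, then $(\gamma_h)\in\ell^2$ and the sum tends to $D_{jk}$. In this case \eqref{eq:pos} and \eqref{eq:D} remain valid and show that $D\ne0$, so we take $j,k$ with $D_{jk}\ne0$. In both cases, for large $n$, $\E[\xi\Phi]$ has a fixed sign and magnitude at least $c\tau_n$.

For a fixed real $\lambda$, Lemma~\ref{lem:two} provides a two-layer forecast with $\|F-w^\top q-\lambda\Phi\|_2=O(\tau_n)$. By \eqref{eq:pyth} and Proposition~\ref{prop:longceil},
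\[
\adv(F)=2\E[\Psi(F-w^\top q)]-\|F-w^\top q\|_2^2
=2\lambda\E[\xi\Phi]-\lambda^2\|\Phi\|_2^2+O(\tau_n^{3/2}).
\]
A small $\lambda$ of the right sign gives $\cA_2(n)\ge c\tau_n$.
\end{proof}

\subsection*{Auxiliary lemma used in Appendix~\ref{app:long}}

Let $\|\cdot\|_{k,r}$ be the Gaussian Sobolev norm. It controls the $L^r$ norms of the Hilbert--Schmidt norms of all derivatives of order at most $k$.

\begin{lemma}[Malliavin integration by parts {\cite[Proposition 2.1.4 and the estimate following it]{Nua06}}]\label{lem:ibp}
Let $Y,Z_0,\dots,Z_p$ be polynomials in a standard Gaussian vector. Suppose the Malliavin matrix $\mathcal M=(\nabla Z_k^\top\nabla Z_l)_{k,l}$ satisfies $1/\det\mathcal M\in L^r$ for all $r<\infty$. For every partial derivative $\partial^{\iota}$ of order $k$, there is a random variable $\Xi$ with $\E[\partial^\iota\varphi(Z)\,Y]=\E[\varphi(Z)\,\Xi]$ for all smooth compactly supported $\varphi$, and
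\[
\|\Xi\|_4\le C\big(1+\|1/\det\mathcal M\|_r\big)^C\big(1+\|\nabla Z\|_{k,r}\big)^C\,\|Y\|_{k,r}.
\]
Here $C$ and $r$ depend only on $p$ and $k$.
\end{lemma}

\end{document}
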